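# Near-Optimal Generalization Rate of Smooth Deep Networks Around Gaussian Initialization at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has remained open whether a bounded distance from random initialization controls the sample complexity of a deep nonlinear network independently of its width. We show that it does, at the optimal rate up to logarithms, for networks of fixed depth with activations such as tanh, sigmoid, softplus, and GELU. The result covers the feature-learning regime, in which every hidden neuron can move by a constant amount. We first design a nearly unbiased random quantization scheme that spends polylogarithmically many bits per neuron. Then, we show that its exponentially large codebook has nearly the Rademacher complexity of a linear class. The main step reveals each Gaussian weight vector along the spectrum of the preceding layer's features. Finally, we obtain a uniform generalization bound of $\mathrm{polylog}(m)/\sqrt m$ for $m$ samples, with no dependence on the width or the input dimension.

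## I. Introduction

Wide neural networks often generalize from far fewer samples than they have parameters. Nagarajan and Kolter [1] proposed to explain this through the distance of the trained weights from their random initialization. They proved a width-independent bound for linear networks and left nonlinear networks open. The question is particularly relevant under the maximal update parametrization [2]. There, a hidden matrix of width $n$ starts with independent $N(0,1/n)$ entries and moves by a constant Frobenius distance, which is enough to change the features in every layer. Existing bounds approach this setting from two directions.

Firstly, the bounds in [3]–[5] do not depend explicitly on the width. They use the Frobenius norms of the weight matrices themselves, possibly together with their operator norms. However, a Gaussian hidden matrix has Frobenius norm about $\sqrt n$, so these bounds grow with $n$ before any training takes place.

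Secondly, several works measure the weights relative to their initialization. In [6], the displacement is measured in the $(2,1)$-norm, which gives a bound of order $\sqrt{n/m}$ on a Frobenius ball. In [7], Daniely and Granot use unbiased random descriptions to treat deep networks with smooth activations and arbitrary spectrally bounded initializations. Their descriptions have $\tilde O(n)$ bits for a ball of constant radius, so the required sample size is still linear in $n$. The initialization-dependent bounds in [4], [8], [9] concern one hidden layer, and [8] asks for an extension to deeper networks. Kernel analyses such as [10] allow depth, but only in a ball whose radius, in the present scaling, vanishes as $n$ grows.

In summary, these results do not give a width-independent bound for a deep nonlinear network in a ball of constant radius. We prove such a bound for Gaussian initialization. Our contributions are the following.

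- **Quantization Design:** We represent each network, up to a negligible error, as an average of codewords from a random codebook of size $\exp(\tilde O(n))$. Removing the bias layer by layer with independent copies is an idea from [7]. In our version, each codeword is itself a centered Gaussian network, which the subsequent analysis requires.
- **Complexity Analysis:** Counting the codewords gives only $\sqrt{n/m}$. We remove the factor $\sqrt n$ by proving a tail bound for one random neuron that holds simultaneously for all feature maps in a class of low complexity.
- **Generalization Bounds:** We obtain the rate $\tilde O(m^{-1/2})$ at every width and every fixed depth, with all layers trained. The bound is polynomial in the radius, and hence in the running time of gradient flow.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $[m]=\{1,\dots,m\}$. $\mathsf N_2(\mathcal T,\eta)$ and $\mathsf N_\infty(\mathcal T,\eta)$ are the covering numbers of $\mathcal T$ at radius $\eta$ in the Euclidean and maximum norms. $\mathbb E_\varepsilon$ is the expectation over independent uniform signs. $C$ denotes absolute constants.

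## II. Network Model

We consider a network with $L$ hidden layers of width $n$ and inputs $x\in\mathbb R^d$, $\|x\|\le1$. The initialization $G=(G_1,\dots,G_L)$ has independent $N(0,1)$ entries, where $G_1$ is $n\times d$ and the other matrices are $n\times n$. For a displacement $W=(W_1,\dots,W_L)$, define
$$
h^0_W(x)=x,\qquad h^l_W(x)=\frac1{\sqrt n}\,\rho\big((G_l+W_l)h_W^{l-1}(x)\big),\quad l\in[L],
$$
where $\rho$ acts entrywise. Fix $R\ge1$, and call $W$ *admissible* if $\|W_l\|_F\le R\sqrt n$ for all $l$. The hypothesis class is
$$
\mathcal F_G=\big\{x\mapsto\langle v,h^L_W(x)\rangle:\ W\text{ admissible},\ \|v\|\le R\big\}.
$$

**Remark 1 (Feature-Learning Scale).** In terms of the unnormalized activations $\sqrt n\,h^l_W$, the hidden matrices are $(G_l+W_l)/\sqrt n$. They lie within Frobenius distance $R$ of the standard initialization, and all pre-activations can change by a constant amount at once.

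**Assumption 1 (Smooth Activation).** There is $B\ge1$ such that $|\rho(0)|\le B$ and $\|\rho^{(k)}\|_\infty\le k!\,B^k$ for all $k\ge1$.

This derivative condition is the one used in [7]. By Cauchy's estimate, it holds whenever $\rho'$ extends to a bounded holomorphic function on a strip around the real axis. Examples are tanh, sigmoid, erf, softplus, GELU, and SiLU.

For a set $\mathcal T\subset\mathbb R^m$, define its hereditary Rademacher complexity as
$$
\kappa(\mathcal T)=\max_{\emptyset\ne S\subset[m]}\frac1{\sqrt{|S|}}\,\mathbb E_\varepsilon\sup_{f\in\mathcal T}\Big|\sum_{i\in S}\varepsilon_if_i\Big|.
$$
The usual empirical Rademacher complexity is at most $\kappa(\mathcal T)/\sqrt m$. The quantity $\kappa$ is homogeneous, is subadditive under sums and unions, and is unchanged by taking the absolutely convex hull. It does not increase when coordinates are deleted. Taking $|S|=1$ shows that $\|f\|_\infty\le\kappa(\mathcal T)$ for all $f\in\mathcal T$.

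Fix inputs $x_1,\dots,x_m$ in the unit ball and $\delta\in(0,1)$, and let
$$
\Lambda=2BR\ln(8m/\delta).
$$
We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an exponent $c$ that depends only on $L$. When a lemma has such a bound as a hypothesis, the exponent in its conclusion may also depend on the exponent in that hypothesis. **No dependence on $n$ or $d$ is hidden in this notation.**

Let $t_0=\sqrt{2\ln(2(L+m)/\delta)}$. We call $G$ *regular* if $\|G_l\|\le(2+t_0)\sqrt n$ for $l\ge2$ and $\|G_1x_i\|\le(2+t_0)\sqrt n$ for $i\in[m]$. By Gaussian concentration and the bound $\mathbb E\|G_l\|\le2\sqrt n$ [11], $G$ is regular with probability at least $1-\delta/2$.

## III. Quantization Scheme Design

In this section, we construct a random description of a network and then replace it by a finite codebook.

First, we need weights that cancel the bias created by applying $\rho$ to a noisy argument. We use the generalized jackknife [12] with well-conditioned coefficients. Similar coefficients appear in [13].

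**Lemma 1 (Bias-Cancelling Weights).** *For an integer $p\ge1$, let $J=16p^4$. There are $c_1,\dots,c_J\in\mathbb R$ with*
$$
\sum_{N=1}^Jc_N=1,\qquad \sum_{N=1}^Jc_NN^{-k}=0\ \ (k\in[p]),\qquad\sum_{N=1}^J|c_N|\le2.
$$

*Proof:* Let $N_0=4p^2$ and $I=[0,1/N_0]$. Every point of $I$ is within $N_0^{-2}$ of a node $1/N$ with $N_0\le N\le J$. For a polynomial $q$ of degree at most $p$, Markov's polynomial inequality gives $\max_I|q'|\le2p^2N_0\max_I|q|$. Hence
$$
\max_I|q|\le\max_{N_0\le N\le J}|q(1/N)|+\tfrac12\max_I|q|.
$$
Thus $q(0)$ is a linear functional of the node values with norm at most $2$. Extend it by the Hahn–Banach theorem, and set $c_N=0$ for $N<N_0$. ∎

Next, we define descriptions recursively. A level-$0$ description is empty and decodes to $Q^0(x)=x$. A level-$l$ description is a list $\tau=((T_q,\tau_q))_{q\in[J]}$, where $T_q$ is a matrix of the shape of $W_l$ and $\tau_q$ is a level-$(l-1)$ description. It decodes to
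$$
Q^l(x;\tau)=\frac1{\sqrt n}\sum_{N=1}^Jc_N\,\rho\Big(\frac1N\sum_{q=1}^Nz^l_q\Big),\qquad z^l_q=(G_l+T_q)\,Q^{l-1}(x;\tau_q).\tag{1}
$$
Given $\sigma\in(0,1]$, let $\mathbb P_W$ be the law under which all matrices of a level-$L$ description are independent and each level-$l$ matrix is distributed as $W_l+\sigma\Gamma$, with $\Gamma$ standard Gaussian. The decoder (1) does not otherwise depend on $W$.

Finally, we use importance sampling from a random codebook, as in [14]. Draw $\tau^{(1)},\dots,\tau^{(M)}$ independently from $\mathbb P_0$, independently of $G$. With $\omega_W=d\mathbb P_W/d\mathbb P_0$, define
$$
\tilde h_W(x)=\frac1M\sum_{t=1}^M\omega_W(\tau^{(t)})\,Q^L(x;\tau^{(t)}),\qquad\bar\omega_W=\frac1M\sum_{t=1}^M\omega_W(\tau^{(t)}),\tag{2}
$$
and define the sampling error
$$
e_W=m|\bar\omega_W-1|+\sum_{i=1}^m\big\|\tilde h_W(x_i)-\mathbb E_WQ^L(x_i;\tau)\big\|.
$$

**Lemma 2 (Properties of the Quantizer).** *Under Assumption 1, one can choose $p,\sigma,M$, depending only on $L,B,R,m,\delta,n$, with $J\lesssim1$ and $\ln M\lesssim n$, such that for every regular $G$ and admissible $W$:*

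*(i) $\|\mathbb E_WQ^L(x_i;\tau)-h_W^L(x_i)\|\le1/m$ for all $i\in[m]$;*

*(ii) the expectation of $e_W$ over the codebook is at most $1/4$.*

The proof is in Appendix A. Lemma 2 reaches accuracy of order $1/m$ with only polylogarithmically many bits per neuron. The accuracy holds after averaging, which suffices because averaging does not increase Rademacher complexity. We fix these parameters from now on.

## IV. Complexity Analysis of the Codebook

In this section, we first relate $\kappa$ to covering numbers, then analyze one random neuron, and finally treat the whole codebook.

A set $S$ is *shattered* by $\mathcal T$ at margin $\eta>0$ if there are thresholds $(t_i)_{i\in S}$ such that every $\varepsilon\in\{\pm1\}^S$ has some $f\in\mathcal T$ with $\varepsilon_i(f_i-t_i)\ge\eta$ on $S$. The following lemma is a standard combination of known bounds, similar to the one in [15].

**Lemma 3 (Equivalent Complexity Bounds).** *Let $k\le m$ and let $\mathcal T\subset\mathbb R^k$ satisfy $\sup_{f\in\mathcal T}\|f\|_\infty\lesssim1$. The following are equivalent:*

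*(i) $\kappa(\mathcal T)\lesssim1$;*

*(ii) every $S$ shattered at some positive margin has signs $\varepsilon$ with $\sup_{f\in\mathcal T}|\sum_{i\in S}\varepsilon_if_i|\lesssim\sqrt{|S|}$;*

*(iii) $\ln\mathsf N_\infty(\mathcal T,\eta)\lesssim\eta^{-2}\ln^2(e+1/\eta)$ for all $\eta>0$.*

The proof is in Appendix B.

**Lemma 4 (Uniform Tail Bound for a Random Neuron).** *Suppose that Assumption 1 holds. Let $k\le m$, and let $\mathcal B\subset\mathbb R^k$ be absolutely convex with $\kappa(\mathcal B)\lesssim1$. Let $\mathcal A$ be a collection of tuples $a=(a_1,\dots,a_k)$ of vectors in a Euclidean space such that*
$$
(\langle y,a_i\rangle)_{i\in[k]}\in\mathcal B,\qquad(\langle a_i,a_i'\rangle)_{i\in[k]}\in\mathcal B\qquad\text{for all }a,a'\in\mathcal A,\ \|y\|\le1.\tag{3}
$$
*Then there are $\varepsilon\in\{\pm1\}^k$ and $K\lesssim1$ such that, for all $a,a'\in\mathcal A$ and a standard Gaussian vector $g$, the variable*
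$$
Y=\frac1k\Big(\sum_{i}\varepsilon_i\rho(\langle g,a_i\rangle)\Big)^2+\frac1{\sqrt k}\Big|\sum_i\varepsilon_i\rho(\langle g,a_i\rangle)\rho(\langle g,a'_i\rangle)\Big|\tag{4}
$$
*satisfies $\mathbb E\exp(Y/K)\le2$.*

The proof is in Appendix C. The important feature of Lemma 4 is that one sign vector works for all of $\mathcal A$, however large $\mathcal A$ is. The proof reveals $g$ along the principal directions of the features. After $r$ directions, the conditional mean of the neuron belongs to a class with $\kappa\lesssim\sqrt r$, while each remaining direction has root-mean-square amplitude $\lesssim1/\sqrt r$ on the sample. These two factors cancel at every scale.

Let $\mathcal U_l$ be the set of tuples $u=(Q^l(x_i;\tau))_{i\in[m]}$, where $\tau$ ranges over the level-$l$ descriptions nested in the codewords. Define
$$
\mathcal G_l=\big\{(\langle v,u_i\rangle)_i:u\in\mathcal U_l,\ \|v\|\le1\big\}\cup\big\{(\langle u_i,u_i'\rangle)_i:u,u'\in\mathcal U_l\big\}.
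$$
The second part records the magnitudes and cross products of the features, which determine the noise that the next Gaussian layer produces.

**Lemma 5 (Complexity of the Codebook).** *With probability at least $1-\delta/8$ over $G$ and the codebook, $\kappa(\mathcal G_L)\lesssim1$.*

The proof is in Appendix D.

## V. Generalization Bounds

In this section, we transfer Lemma 5 to the original class and draw the consequences for learning.

**Theorem 1 (Complexity of Deep Networks).** *For every $L$ there is $c_L$ with the following property. Under Assumption 1, for all $n,d,m$, all $R\ge1$, all $\delta\in(0,1)$, and all $x_1,\dots,x_m$ in the unit ball, with probability at least $1-\delta$ over $G$,*
$$
\kappa\big(\{(f(x_i))_{i\in[m]}:f\in\mathcal F_G\}\big)\le\big(2BR\ln(8m/\delta)\big)^{c_L}.
$$
*In particular, the empirical Rademacher complexity of $\mathcal F_G$ is at most $\Lambda^{c_L}/\sqrt m$.*

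The proof is in Appendix E. Theorem 1 requires no relation between $n$ and $m$. The depth affects the powers of $B$, $R$, and the logarithm, but not the power of $m$.

**Theorem 2 (Uniform Generalization).** *Suppose that Assumption 1 holds. Let $\ell$ be a $[0,1]$-valued loss that is $1$-Lipschitz in its first argument. Let $(x_i,y_i)_{i\in[m]}$ be i.i.d. copies of $(x,y)$, independent of $G$, with $\|x\|\le1$. With probability at least $1-\delta$,*
$$
\sup_{f\in\mathcal F_G}\Big|\mathbb E\,\ell(f(x),y)-\frac1m\sum_{i=1}^m\ell(f(x_i),y_i)\Big|\lesssim\frac1{\sqrt m}.
$$

*Proof:* Apply Theorem 1 with $\delta/m$ in place of $\delta$, and call the resulting bound $\kappa_0\lesssim1$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ over $G$, this bound fails on a set of samples of probability at most $2/m$. For such $G$, symmetrization and contraction [16] bound the expected supremum by $2(1+2\kappa_0)/\sqrt m+4/m$. By McDiarmid's inequality, the supremum exceeds its expectation by more than $\sqrt{\ln(2/\delta)/(2m)}$ with probability at most $\delta/2$. ∎

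**Remark 2 (Optimality of the Rate).** Set $W=0$ and vary only $v$. By the Khintchine–Kahane inequality [16], the empirical Rademacher complexity is at least $\frac{R}{Cm}(\sum_i\|h_0^L(x_i)\|^2)^{1/2}$. Thus the rate $m^{-1/2}$ cannot be improved when the initial features have norm of order one.

**Remark 3 (Gradient Flow).** Under the maximal update parametrization, gradient flow is the Euclidean flow in $\theta=(W_1/\sqrt n,\dots,W_L/\sqrt n,v)$. Suppose that it starts from $W=0$ and $\|v\|\le1$, on a smooth nonnegative objective with initial value at most $1$. Then $\|\theta_t-\theta_0\|^2\le t\int_0^t\|\dot\theta_s\|^2ds\le t$. Theorem 2 with $R=1+\sqrt T$ therefore covers the whole trajectory up to time $T$, with a bound polynomial in $T$.

**Remark 4 (Nonsmooth Activations).** Let $\rho$ be $1$-Lipschitz with $|\rho(0)|\le1$, for example the ReLU. For $s\in(0,1]$ and $Z\sim N(0,1)$, the function $\mathbb E\rho(\cdot+sZ)$ is within $s$ of $\rho$. By Gaussian integration by parts, its $k$-th derivative is at most $s^{1-k}\sqrt{(k-1)!}$ in absolute value, so it satisfies Assumption 1 with $B=2/s$. For regular $G$, the replacement changes each network output by at most $sRL(2+t_0+R)^{L-1}$. Taking $s=m^{-1/(2c_L+2)}$ gives the width-independent rate $\tilde O(m^{-1/(2c_L+2)})$. We do not obtain the rate $m^{-1/2}$ in this case.

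## VI. Conclusion

We showed that smooth networks of fixed depth within constant Frobenius distance of a Gaussian initialization generalize at the rate $\tilde O(m^{-1/2})$ at every width. The proof combined a nearly unbiased quantizer with a uniform tail bound for random neurons. Three questions remain. The first is whether the same rate holds for the ReLU. The second is the best exponent $c_L$, which we did not optimize. The third is whether the data distribution can be allowed to depend on the initialization.

## Appendix A: Proof of Lemma 2

Fix a regular $G$, an admissible $W$, and $x=x_i$. Let $A_l=G_l+W_l$ and $\alpha=2+t_0+R$. Then $\|A_1x\|\le\alpha\sqrt n$, and $\|A_l\|\le\alpha\sqrt n$ for $l\ge2$. Choose
$$
p=\max\{4,\lceil\log_2(2mL(B\alpha)^L)\rceil\},
$$
so that $p,J\lesssim1$. Under $\mathbb P_W$, the vectors $z_1^l,\dots,z_J^l$ in (1) are i.i.d., each with the law of
$$
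z^l=A_lQ^{l-1}+\sigma\|Q^{l-1}\|\,g,\tag{5}
$$
where $g\sim N(0,I_n)$ is independent of $Q^{l-1}$.

First, we bound the fluctuations. Let $\mu_l$ be the $L^p$ norm of $\|Q^l\|$. We have $|\rho(t)|\le B(1+|t|)$, and the $L^p$ norm of $\|g\|$ is at most $C\sqrt{pn}$. Hence (1) and (5) give
$$
\mu_l\le2B\big(1+(\alpha+C\sqrt p)\max\{1,\mu_{l-1}\}\big),\qquad\text{so}\qquad\mu_l\lesssim1.\tag{6}
$$
For a random vector $X$, let $\nu(X)$ be the supremum of $\|F(X)-\mathbb EF(X)\|_{L^p}$ over $1$-Lipschitz functions $F$. For independent vectors, revealing them one at a time gives $\nu(X_1,\dots,X_J)\le\sum_q\nu(X_q)$. We have
$$
\nu(Q^l)\overset{(a)}\le\frac{2BJ}{\sqrt n}\,\nu(z^l),\qquad\nu(z^l)\overset{(b)}\le C\sqrt p\,\sigma\mu_{l-1}+(\alpha+1)\sqrt n\,\nu(Q^{l-1}).
$$
Here (a) holds because $Q^l$ is a $(2B/\sqrt n)$-Lipschitz function of $(z_q^l)_q$. For (b), condition on $Q^{l-1}$ in (5). Gaussian concentration gives the first term. For $l\ge2$, the conditional mean of $F(z^l)$ is $(\alpha+1)\sqrt n$-Lipschitz in $Q^{l-1}$, which gives the second term. For $l=1$, this conditional mean is constant.

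Since $\nu(Q^0)=0$, we get $\nu(z^l)\le\Lambda^c\sigma$ for all $l\in[L]$, with $c$ independent of $\sigma$. Choose $\sigma=\Lambda^{-c}/(2B)$, so that $\nu(z^l)\le1/(2B)$.

Next, we show (i). Fix a coordinate of $z^l$ with mean $\mu$, and let $\bar\zeta_N$ be the average of $N$ independent centered copies of it. Then $\|\bar\zeta_N\|_{L^p}\le1/(2B)$. Taylor's theorem and Assumption 1 give
$$
\Big|\mathbb E\rho(\mu+\bar\zeta_N)-\sum_{k=0}^{p-1}\frac{\rho^{(k)}(\mu)}{k!}\,\mathbb E\bar\zeta_N^k\Big|\le2^{-p}.
$$
For $k\ge1$, expanding the power gives
$$
\mathbb E\bar\zeta_N^k=N^{-k}\sum_\pi N(N-1)\cdots(N-|\pi|+1)\prod_{P\in\pi}\mathbb E\bar\zeta_1^{|P|},
$$
where $\pi$ ranges over the partitions of $[k]$ without singletons. Since $|\pi|\le k/2$, this is a polynomial in $1/N$ of degree less than $k$ with zero constant term. Lemma 1 therefore gives
$$
\Big|\sum_Nc_N\,\mathbb E\rho(\mu+\bar\zeta_N)-\rho(\mu)\Big|\le2^{1-p}.
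$$
As $\mathbb Ez^l=A_l\mathbb EQ^{l-1}$, the bias $\Delta_l=\|\mathbb EQ^l-h_W^l(x)\|$ satisfies $\Delta_0=0$ and $\Delta_l\le2^{1-p}+B\alpha\Delta_{l-1}$. Thus $\Delta_L\le2^{1-p}L(B\alpha)^L\le1/m$.

Finally, we show (ii). A description contains at most $LJ^L$ matrices. Hence $\mathbb P_W$ is a shift of the Gaussian measure $\mathbb P_0$ by a vector of squared length at most $\sigma^2D$, where $D=LJ^LnR^2/\sigma^2\lesssim n$. It follows that $\mathbb E_0\omega_W^2\le e^{D}$ and $\mathbb E_0\omega_W^4\le e^{6D}$.

The averages in (2) have means $\mathbb E_WQ^L$ and $1$. By the Cauchy–Schwarz inequality and (6) applied with $W=0$,
$$
\mathbb E\|\tilde h_W(x_i)-\mathbb E_WQ^L(x_i;\tau)\|^2\lesssim\frac{e^{3D}}M,\qquad\mathbb E(\bar\omega_W-1)^2\le\frac{e^D}M.
$$
Thus $\mathbb Ee_W\lesssim me^{3D/2}/\sqrt M$. This is at most $1/4$ for a suitable $M$ with $\ln M\lesssim n$. ∎

## Appendix B: Proof of Lemma 3

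We use two known bounds. Let $\mathrm{fat}_\eta(\mathcal T)$ be the largest size of a set shattered at margin $\eta$. By [17], for $\mathcal T\subset[-b,b]^k$ and $0<\eta\le b$,
$$
\ln\mathsf N_\infty(\mathcal T,\eta)\le C\big(1+\mathrm{fat}_{\eta/C}(\mathcal T)\big)\ln^2(Cbk/\eta).\tag{7}
$$
If $\mathcal T\subset\mathbb R^k$ lies in the Euclidean ball of radius $\varrho\ge1$ about the origin, the truncated Dudley bound [15] gives
$$
\mathbb E_\varepsilon\sup_{f\in\mathcal T}|\langle\varepsilon,f\rangle|\le C\sqrt k+C\int_1^\varrho\sqrt{\ln(2\mathsf N_2(\mathcal T,t))}\,dt.
$$
In particular, for $k\le m$ and $\varrho\lesssim\sqrt k$,
$$
\ln\mathsf N_2(\mathcal T,t)\lesssim k/t^2\ \text{ for all }t\ge1\quad\Longrightarrow\quad\mathbb E_\varepsilon\sup_{f\in\mathcal T}|\langle\varepsilon,f\rangle|\lesssim\sqrt k.\tag{8}
$$

Clearly (i) implies (ii). Assume (ii), and let $S$ be shattered at margin $\eta$. Take $\varepsilon$ from (ii), and let $f,f'$ realize $\varepsilon,-\varepsilon$. Then
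$$
2\eta|S|\le\sum_{i\in S}\varepsilon_i(f_i-f_i')\lesssim\sqrt{|S|},
$$
so $\mathrm{fat}_\eta(\mathcal T)\lesssim\eta^{-2}$. Now (7) with $1\le b\lesssim1$ gives (iii) for $\eta\le b$, and one center suffices for $\eta>b$.

Finally, assume (iii). A maximum-norm cover of radius $t/\sqrt{|S|}$ is a Euclidean cover of radius $t$ on $S$. Applying (8) to each restriction gives (i). ∎

## Appendix C: Proof of Lemma 4

Let $b=\max\{1,\kappa(\mathcal B)\}$ and $\beta=1+4\sqrt{\ln(8m)}$. By (3), $\|a_i\|\le b$. After adding unused coordinates, we may assume that the ambient dimension is at least $4k$. Let $\mathcal R=\{1,2,4,\dots,r_*\}$, where $r_*$ is the power of two in $[2k,4k)$. Note that $|\mathcal R|\lesssim1$.

For each pair $a,a'\in\mathcal A$, fix an orthonormal eigenbasis of
$$
\Sigma=\sum_i\big(a_ia_i^\top+a_i'a_i'^\top\big),
$$
ordered by decreasing eigenvalue. Let $\Pi_r$ project onto its first $r$ vectors. Then $\Pi_{r_*}$ fixes every $a_i$ and $a_i'$. Since $\operatorname{tr}\Sigma\le2b^2k$,
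$$
y^\top\Sigma y\le4b^2k/r\qquad\text{if }r\ge2,\ \|y\|\le1,\ \Pi_{r/2}y=0.\tag{9}
$$
Let $V_i^r$ be the $2\times2$ Gram matrix of $(I-\Pi_r)a_i$ and $(I-\Pi_r)a_i'$.

**Step 1: Covering the conditional means and covariances.** Let $\mathcal V_r$ be the set of arrays
$$
\big(\langle y,a_i\rangle,\ \langle y,a_i'\rangle,\ V_i^r\big)_{i\in[k]},\qquad a,a'\in\mathcal A,\quad\|y\|\le\beta\sqrt r.
$$
We claim that
$$
\ln\mathsf N_\infty(\mathcal V_r,\eta)\lesssim r\eta^{-2}\ln^2(e+1/\eta).\tag{10}
$$
By Lemma 3 and rescaling, it suffices to show that each scalar component ranges over a set with $\kappa\lesssim\sqrt r$. The first two components lie in $\beta\sqrt r\,\mathcal B$.

For the others, choose an orthonormal basis $y_1,\dots,y_r$ of the range of $\Pi_r$ such that
$$
|\langle y_t,a_i\rangle|,\ |\langle y_t,a_i'\rangle|\le\vartheta:=Cb\sqrt{\ln(8m)/r}\qquad\text{for all }t,i.
$$
A uniformly random basis has this property with positive probability, by concentration on the sphere and a union bound. The off-diagonal entry of $V_i^r$ is
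$$
\langle a_i,a_i'\rangle-\sum_{t=1}^r\langle y_t,a_i\rangle\langle y_t,a_i'\rangle.
$$
The first term lies in $\mathcal B$. Each summand is an entrywise product $ss'$ with $s,s'\in\mathcal B\cap[-\vartheta,\vartheta]^k$. Write
$$
ss'=\Big(\frac{s+s'}2\Big)^2-\Big(\frac{s-s'}2\Big)^2.
$$
Squaring is $2\vartheta$-Lipschitz on $[-\vartheta,\vartheta]$. By the contraction inequality [16], these products form a set with $\kappa\le8\vartheta\kappa(\mathcal B)\lesssim r^{-1/2}$. A sum of $r$ such sets has $\kappa\lesssim\sqrt r$. The diagonal entries are handled identically, which proves (10). By doubling the radius, we may take the centers of the cover in $\mathcal V_r$.

**Step 2: Choosing the signs.** Fix a smooth function $\chi$ with bounded derivatives, $|\chi|\le2$, and $\chi(t)=t$ on $[-1,1]$. For $r\in\mathcal R$, let $H_r=b\beta\sqrt r$ and $\rho_r(t)=\rho(H_r\chi(t/H_r))$. Consider the functions
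$$
\varphi_0(s,s')=\rho(s),\qquad\varphi_r(s,s')=\rho_r(s)\rho_r(s')/H_r\quad(r\in\mathcal R).
$$
For each of them, the value at the origin and all partial derivatives of orders one to three are $\lesssim1$ in absolute value.

Let $\varphi$ be any function in this list. For positive semidefinite $V$, put $\bar\varphi(s,s',V)=\mathbb E\varphi((s,s')+Z)$ with $Z\sim N(0,V)$. Along a segment from $V$ to $V'$, the derivative of $\bar\varphi$ is $\frac12\langle V'-V,\mathbb E\nabla^2\varphi\rangle$, and the same formula applies to the partial derivatives of $\varphi$. Hence $\bar\varphi$, $\partial_s\bar\varphi$, and $\partial_{s'}\bar\varphi$ have Lipschitz constants $\lesssim1$ in $(s,s',V)$. Define
$$
\psi(g)=\sum_i\varepsilon_i\varphi(\langle g,a_i\rangle,\langle g,a_i'\rangle),
$$
$$
\psi_r(g)=\mathbb E[\psi\mid\Pi_rg]=\sum_i\varepsilon_i\bar\varphi\big(\langle\Pi_rg,a_i\rangle,\langle\Pi_rg,a_i'\rangle,V_i^r\big).
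$$
We show that
$$
\mathbb E_\varepsilon\sup|\psi_r(g)|\lesssim\sqrt{rk},\tag{11}
$$
$$
\mathbb E_\varepsilon\sup\|(\Pi_r-\Pi_{r/2})\nabla\psi_r(g)\|\lesssim\sqrt k\qquad(r\ge2),\tag{12}
$$
$$
\mathbb E_\varepsilon\sup_{\xi}\sup_{s,s'\in\mathcal B}\Big|\sum_i\varepsilon_i\xi(s_i,s_i')\Big|\lesssim\sqrt k.\tag{13}
$$
In (11) and (12), the supremum is over all $a,a'\in\mathcal A$ and all $g$ with $\|\Pi_rg\|\le\beta\sqrt r$. In (13), $\xi$ ranges over the $1$-Lipschitz functions on $[-b,b]^2$ with $|\xi(0,0)|\le1$.

For (11), divide the vector of values of $\bar\varphi$ by $\sqrt r$. Its entries are then $\lesssim1$. By (10), the set of these vectors has log-covering number $\lesssim k/t^2$ at Euclidean radius $t\ge1$. Thus (8) applies.

For (12), differentiate $\psi_r$ along a unit vector $y$ in the range of $\Pi_r-\Pi_{r/2}$. The result is a sum of two terms of the form $\sum_i\varepsilon_iq_iw_i$. Here $q$ lists the values of $\partial_s\bar\varphi$ or $\partial_{s'}\bar\varphi$ on an array in $\mathcal V_r$, and $w_i=\langle y,a_i\rangle$ or $\langle y,a_i'\rangle$. We have $\|q\|_\infty\lesssim1$ and $w\in\mathcal B$, and (9) gives $\|w\|\lesssim\sqrt{k/r}$. For entrywise products,
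$$
\|qw-\tilde q\tilde w\|\le\|q-\tilde q\|_\infty\|w\|+\sqrt k\,\|\tilde q\|_\infty\|w-\tilde w\|_\infty.
$$
To cover the products at Euclidean radius $t\ge1$, it therefore suffices to cover $\mathcal V_r$ at radius $\Lambda^{-c}t\sqrt{r/k}$ and $\mathcal B$ at radius $\Lambda^{-c}t/\sqrt k$, both in the maximum norm. By (10) and Lemma 3, both covers have log-size $\lesssim k/t^2$. Thus (8) gives (12).

For (13), the functions $\xi$ have log-covering number $\lesssim\eta^{-2}$ at uniform radius $\eta$, because their domain is a square of side $2b$ [18]. Combining this cover with two covers of $\mathcal B$ and applying (8) gives (13).

There are $\lesssim1$ suprema in (11)–(13), counting all $\varphi$ and $r$. By Markov's inequality, there is one $\varepsilon$ for which all these bounds hold without the expectations. We fix this $\varepsilon$.

**Step 3: Tail bound for $\psi$.** Fix $a,a'$, $\varphi$, and $r_0\in\mathcal R$. We claim that
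$$
|\psi(g)|\lesssim\sqrt{r_0k}\qquad\text{with probability at least }1-e^{-r_0}.\tag{14}
$$
Split $\Pi_{r_*}g$ into the independent blocks $g_{r_0}=\Pi_{r_0}g$ and $g_r=(\Pi_r-\Pi_{r/2})g$ for $r\in\mathcal R$, $r>r_0$. Every block has dimension $D\ge r_0$. Call it *typical* if its norm is at most $\beta\sqrt D$. Gaussian concentration gives
$$
\mathbb P(\|g_r\|>\beta\sqrt D)\le(8m)^{-8r_0},\qquad\mathbb E(\|g_r\|-\beta\sqrt D)_+\le2(8m)^{-8r_0}.\tag{15}
$$
If all blocks up to $r$ are typical, then $\|\Pi_rg\|\le\beta\sqrt r$.

Let $r>r_0$, and condition on typical values of the earlier blocks. As a function of $g_r$, the variable $\psi_r$ has mean $\psi_{r/2}$ and global Lipschitz constant $\lesssim k$. By (12), its Lipschitz constant on the ball of typical values is at most $K_1\sqrt k$, with $K_1\lesssim1$.

Let $F(g_r)$ be the value of $\psi_r$ at the nearest point to $g_r$ in this ball. Then $F$ is $K_1\sqrt k$-Lipschitz everywhere, and $F=\psi_r$ when $g_r$ is typical. We have
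$$
|\mathbb EF-\psi_{r/2}|\overset{(a)}\lesssim1,\qquad\mathbb P\big(|F-\mathbb EF|>\beta K_1\sqrt{r_0k}\big)\overset{(b)}\le2(8m)^{-8r_0},
$$
where (a) follows from (15) and the global Lipschitz bound, and (b) follows from Gaussian concentration.

Outside an event of probability at most $3|\mathcal R|(8m)^{-8r_0}\le e^{-r_0}$, all blocks are therefore typical and $|\psi_r-\psi_{r/2}|\lesssim\sqrt{r_0k}$ for all $r>r_0$. In that case (11) also gives $|\psi_{r_0}|\lesssim\sqrt{r_0k}$. Since $\psi=\psi_{r_*}$, summing proves (14).

**Step 4: Tail bound for $Y$.** Let $1\le t\le r_*$, and choose $r_0\in\mathcal R$ with $t\le r_0\le2t$. With probability at least $1-e^{-r_0}$, all $|\langle g,a_i\rangle|$ and $|\langle g,a_i'\rangle|$ are at most $H_{r_0}$, so $\rho_{r_0}$ agrees with $\rho$ at these points. Applying (14) to $\varphi_0$ and $\varphi_{r_0}$, we obtain, with probability at least $1-3e^{-t}$,
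$$
Y\lesssim r_0+H_{r_0}\sqrt{r_0}\lesssim t.
$$

Now let $t>r_*$, and put $\lambda=1+\|\Pi_{r_*}g\|$. The vectors $(\langle g,a_i\rangle/\lambda)_i$ and $(\langle g,a_i'\rangle/\lambda)_i$ lie in $\mathcal B$. On $[-b,b]^2$, the functions $\rho(\lambda s)/\lambda$ and $\rho(\lambda s)\rho(\lambda s')/\lambda^2$ have Lipschitz constants and values at the origin $\lesssim1$, uniformly in $\lambda\ge1$. Thus (13) gives $Y\lesssim\lambda^2$. Moreover, $\lambda\le1+\sqrt{r_*}+\sqrt{2t}\le4\sqrt t$ with probability at least $1-e^{-t}$.

Consequently, there is $K_2\lesssim1$ with $\mathbb P(Y>K_2t)\le3e^{-t}$ for all $t\ge1$, and this bound is trivial for $t<1$. Integrating it gives $\mathbb E\exp(Y/(4K_2))\le2$. ∎

## Appendix D: Proof of Lemma 5

We use induction on $l$. The set $\mathcal U_0$ consists of the single tuple $(x_i)_i$, so $\kappa(\mathcal G_0)\le2$. Condition on $G_1,\dots,G_l$ and on all codebook matrices of level at most $l$, and suppose that $\kappa(\mathcal G_l)\lesssim1$. It suffices to show that $\kappa(\mathcal G_{l+1})\lesssim1$ with conditional probability at least $1-\delta/(8L)$.

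First, we put layer $l+1$ in the form required by Lemma 4. Let $g_j$ be the concatenation of the $j$-th row of $G_{l+1}$ and the $j$-th rows of $T/\sigma$, for all level-$(l+1)$ matrices $T$ in the codebook. The vectors $g_1,\dots,g_n$ are independent standard Gaussians.

The $j$-th coordinate of an averaged pre-activation in (1), at the input $x_i$, equals $\langle g_j,a_i\rangle$, where $a_i=\frac1N\sum_{q\le N}a_i^{(q)}$. The vector $a_i^{(q)}$ contains $u_i^{(q)}$ in the block of $G_{l+1}$, contains $\sigma u_i^{(q)}$ in the block of $T_q$, and is zero elsewhere. Here $u^{(q)}\in\mathcal U_l$ is decoded from $\tau_q$. Let $\mathcal A$ be the set of all resulting tuples $a$, and let $\mathcal B$ be twice the absolutely convex hull of $\mathcal G_l$. Since $\sigma\le1$, condition (3) holds. Both $|\mathcal A|$ and $|\mathcal U_{l+1}|$ are at most $U=MJ^L$, and $\ln U\lesssim n$.

Next, we bound the size of a shattered set. At most $m$ hyperplanes divide $\mathbb R^n$ into at most $(m+1)^n$ open cells. Thus any $S$ shattered by $\mathcal G_{l+1}$ satisfies $2^{|S|}\le U(m+1)^n+U^2$, and hence
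$$
|S|\le k_*:=\log_2\big(2U^2(m+1)^n\big)\lesssim n.
$$

For each nonempty $S\subset[m]$ with $|S|\le k_*$, apply Lemma 4 to the restrictions of $\mathcal A$ and $\mathcal B$ to $S$. The resulting signs $\varepsilon^S$ do not depend on $g_1,\dots,g_n$. For a pair $a,a'$, let $Y_j$ be (4) evaluated at $g_j$. By independence and Markov's inequality,
$$
\mathbb P\Big(\sum_{j=1}^nY_j>K(n+t)\Big)\le2^ne^{-n-t}\le e^{-t}.
$$
Take $t=\ln(8LU^2(m+1)^{k_*}/\delta)\lesssim n$. By a union bound, with probability at least $1-\delta/(8L)$ we have $\frac1n\sum_jY_j\lesssim1$ for all $S,a,a'$ simultaneously.

On this event, (1) and $\sum_N|c_N|\le2$ give, for all $u,u'\in\mathcal U_{l+1}$,
$$
\Big\|\sum_{i\in S}\varepsilon^S_iu_i\Big\|\lesssim\sqrt{|S|},\qquad\Big|\sum_{i\in S}\varepsilon^S_i\langle u_i,u_i'\rangle\Big|\lesssim\sqrt{|S|}.
$$
Singletons $S$ show that the entries of $\mathcal G_{l+1}$ are $\lesssim1$ in absolute value. Every shattered set has size at most $k_*$, so Lemma 3(ii) holds. Therefore $\kappa(\mathcal G_{l+1})\lesssim1$. ∎

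## Appendix E: Proof of Theorem 1

Let $\kappa_1$, with $1\le\kappa_1\lesssim1$, be the deterministic bound in Lemma 5. By Markov's inequality, with probability at least $1-\delta/2$ over $G$,
$$
\mathbb P\big(\kappa(\mathcal G_L)>\kappa_1\mid G\big)\le1/4.
$$
Fix a regular $G$ with this property. Such $G$ have probability at least $1-\delta$.

Fix a nonempty $S\subset[m]$. For each $\varepsilon\in\{\pm1\}^S$, let $W(\varepsilon)$ maximize $\|\sum_{i\in S}\varepsilon_ih_W^L(x_i)\|$ over the compact set of admissible $W$. These maximizers do not depend on the codebook. By Lemma 2(ii) and Markov's inequality, $\mathbb E_\varepsilon e_{W(\varepsilon)}\le1$ with probability at least $3/4$ over the codebook. Hence some codebook satisfies both this bound and $\kappa(\mathcal G_L)\le\kappa_1$.

For that codebook, let
$$
X(\varepsilon)=\max_{t\in[M]}\Big\|\sum_{i\in S}\varepsilon_iQ^L(x_i;\tau^{(t)})\Big\|.
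$$
Then $\mathbb E_\varepsilon X\le\kappa_1\sqrt{|S|}$ and $X\le m\kappa_1$. With $W=W(\varepsilon)$, we have
$$
\begin{aligned}
\Big\|\sum_{i\in S}\varepsilon_ih_W^L(x_i)\Big\|
&\overset{(a)}\le\bar\omega_WX(\varepsilon)+\sum_{i\in S}\|\tilde h_W(x_i)-h_W^L(x_i)\|\\
&\overset{(b)}\le X(\varepsilon)+\kappa_1e_W+1,
\end{aligned}
$$
where (a) follows from (2), and (b) follows from Lemma 2(i), the definition of $e_W$, and $X\le m\kappa_1$. Averaging over $\varepsilon$ and using $\|v\|\le R$ gives
$$
\mathbb E_\varepsilon\sup_{f\in\mathcal F_G}\Big|\sum_{i\in S}\varepsilon_if(x_i)\Big|\le R\big(\kappa_1\sqrt{|S|}+\kappa_1+1\big)\le3R\kappa_1\sqrt{|S|}.
$$
This bound does not involve the codebook and holds for every $S$, which proves Theorem 1. ∎
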